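\documentclass[a4paper,11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\hs}{\hat\sigma}
\newcommand{\tG}{\widetilde G}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Poles of the TAP Equations and Zeros of the Sherrington--Kirkpatrick Partition Function\\ in a Field at High Temperature}
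\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the poles of the hierarchical Thouless--Anderson--Palmer (TAP) equations produce complex zeros of the Sherrington--Kirkpatrick partition function. For any non-zero external field and at sufficiently high temperature, zeros in the complex temperature, as well as in the complex field, approach each given real parameter value, although the limiting free energy is analytic there. The closest zero lies at distance $(1+o(1))\pi/\sqrt{8v\log N}$, where $v$ is explicit and has the de Almeida--Thouless expression as its denominator. In a slightly wider window, we determine the growth exponent of the number of zeros and match each zero with a pole, up to a polynomially small error.
\end{abstract}

\section{Introduction}

Let $(g_{ij})_{1\le i<j\le N}$ be independent centered Gaussians of variance $t/N$. The partition function of the Sherrington--Kirkpatrick (SK) model \cite{SK} at inverse temperature $\sqrt t$ and in the field $h$ is the value at $\kappa=1$ of the entire function
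\begin{equation}\label{eq:Z}
Z_N(\kappa,h)=\sum_{\sigma\in\{-1,1\}^N}\exp\Big(\kappa\sum_{i<j}g_{ij}\sigma_i\sigma_j+h\sum_{i=1}^N\sigma_i\Big).
\end{equation}
For real parameters and small $t$, the magnetizations obey the TAP equations \cite{TAP} and their hierarchical, or cavity, form
\begin{equation}\label{eq:hTAP}
\langle\sigma_i\rangle\approx\tanh\Big(h+\kappa\sum_{j\ne i}g_{ij}\langle\sigma_j\rangle^{(i)}\Big),
\end{equation}
where $\langle\cdot\rangle^{(i)}$ is the Gibbs measure without the $i$-th spin; see \cite{MPV} and \cite[Section 1.7]{Tal1}. Adhikari, Brennecke, von Soosten and Yau \cite{ABSY} proved \eqref{eq:hTAP} by a dynamical method. They also showed that its formal derivative in the field correctly describes the two point functions, and they used the resulting equation to exhibit the de Almeida--Thouless (AT) singularity \cite{AT}.

In this paper, we ask what remains of \eqref{eq:hTAP} if one continues it analytically, instead of differentiating it once. The right hand side has a pole whenever the cavity field reaches $\pm\ii\pi/2$, while the left hand side can be singular only at a zero of $Z_N$. Are these poles artifacts of the approximation, or are they zeros of $Z_N$? We prove that, for $h\neq0$ and small $t$, the poles closest to the real axis are zeros up to a small error, and that $Z_N$ has no other zeros at that distance. In particular, zeros accumulate at real parameters deep inside the high temperature phase.

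The study of such zeros goes back to Yang and Lee \cite{YL}, who showed that a zero-free neighborhood forces the limiting free energy to be analytic. Among mean-field spin glasses, the zeros are understood for the random energy model \cite{Der,KK}, and they have been analyzed by the replica method in \cite{Tak}. For the SK model with $h=0$, Bencs, Huang, Lee, Liu and Regts \cite{BHLLR} control the zeros in the complex inverse temperature $\beta=\kappa\sqrt t$. Their results imply that the number of zeros in any disc $|\beta|\le\beta_0<1$ stays bounded in probability, and they lead to algorithms based on Barvinok's interpolation method \cite{Bar}. The location of the zeros in the field variable is posed as a problem in the first version of \cite{BHLLR}. For further recent work on complex temperatures, see \cite{Sph,Stat}, and for counting algorithms with $h=0$ or $h=O(N^{-1/4})$, see \cite{HLMM,SZ,Wu}. Our results show that the picture of \cite{BHLLR} changes as soon as a fixed field is present. The mechanism is reminiscent of Griffiths singularities in short range models \cite{Gri,MNH}, with single spins that have an atypical cavity field in the role of the rare regions.

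To state the results, fix $h\ne0$ and a direction $(\alpha,\gamma)\in\R^2\setminus\{0\}$. For $s\in\CC$, we set
\[
\kappa_s=1+\alpha s,\qquad h_s=h+\gamma s,\qquad Z_N(s)=Z_N(\kappa_s,h_s).
\]
The directions $(1,0)$ and $(1,h)$ describe the zeros in the temperature (Fisher zeros) at fixed $h$ and at fixed $h/\beta$, respectively, and $(0,1)$ describes the zeros in the field (Lee--Yang zeros). Let $Z$ be a standard Gaussian. For small real $s$, let $q(s)$ solve the replica-symmetric equation
\[
q(s)=\E\,\tau_s^2,\qquad \tau_s=\tanh\big(h_s+\kappa_s\sqrt{tq(s)}\,Z\big).
\]
Writing $q=q(0)$, $\tau=\tau_0$ and $\dot\tau=\partial_s\tau_s|_{s=0}$, we define
\begin{equation}\label{eq:v}
v=\frac{t\,\big(\E\,\dot\tau^2-q^{-1}(\E\,\tau\dot\tau)^2\big)}{1-t\,\E\sech^4(h+\sqrt{tq}\,Z)},\qquad y_*=\frac{\pi}{\sqrt{8v}},\qquad \eta=\frac1{\sqrt{\log N}}.
\end{equation}
We will see that $v>0$. Our main result identifies the distance to the closest zero.

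\begin{theorem}\label{thm:main}
There is an absolute constant $t_0>0$ such that, for all $0<t\le t_0$, $h\ne0$ and $(\alpha,\gamma)\ne0$,
\[
\sqrt{\log N}\;\min\big\{|s|:Z_N(s)=0\big\}\longrightarrow\frac{\pi}{\sqrt{8v}}
\]
in probability as $N\to\infty$. More precisely, let $I\subset\R$ be a compact interval of positive length, and let $\mathcal N(I,y)$ be the number of zeros $s=\eta z$ of $Z_N$, with multiplicity, such that $\re z\in I$ and $0\le\im z\le y$. If $y<y_*$, then $\Pp(\mathcal N(I,y)=0)\to1$. If $y_*<y<1.001\,y_*$, then
\begin{equation}\label{eq:count}
\frac{\log\mathcal N(I,y)}{\log N}\longrightarrow1-\frac{y_*^2}{y^2}\qquad\text{in probability.}
\end{equation}
\end{theorem}

Let us explain the constant heuristically. Denote by $Y_i(s)$ the cavity field in \eqref{eq:hTAP} at the parameters $(\kappa_s,h_s)$. It can reach $\pm\ii\pi/2$ at some $s=O(\eta)$ only if $Y_i(0)$ is of order one, and this then happens at
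\[
s\approx\frac{\pm\ii\pi/2-Y_i(0)}{Y_i'(0)}.
\]
The pair $(Y_i(0),Y_i'(0))$ is approximately Gaussian. Differentiating \eqref{eq:hTAP} gives a linear equation for the conditional variance of $Y_i'(0)$ given $Y_i(0)$, and its solution is $v$. The AT denominator appears here for the same reason as in the computation of the two point functions in \cite{ABSY}. Among the spins with bounded $Y_i(0)$, the largest slope is therefore about $\sqrt{2v\log N}$, which suggests $|\im s|\approx\eta y_*$.

The next theorem makes the correspondence between zeros and poles precise. We extend the couplings to a GOE matrix $G=(g_{ij})$ by symmetry and by independent centered Gaussian diagonal entries of variance $2t/N$. The diagonal does not enter \eqref{eq:Z}.

\begin{theorem}\label{thm:poles}
Under the assumptions of Theorem \ref{thm:main}, fix $K>0$ and let
\[
\cD_0=\{z\in\CC:|\re z|<K,\ |\im z|<1.001\,y_*\}.
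\]
With probability tending to one, there is a set $B$ of at most $N^{1/100}$ spins with the following properties. The TAP equations of the remaining spins,
\[
m_j=\tanh\Big(h_s+\kappa_s\sum_{k\notin B}g_{jk}m_k-t\kappa_s^2\Big(1-\frac1N\sum_{k\notin B}m_k^2\Big)m_j\Big),\qquad j\notin B,
\]
have a solution $m^{(B)}(s)$ that is holomorphic near the closure of $\eta\cD_0$ and real for real $s$. Moreover, zeros of $Z_N(s)$ can be paired one-to-one, with multiplicity, with zeros of
\begin{equation}\label{eq:product}
\prod_{i\in B}\cosh\Big(h_s+\kappa_s\sum_{j\notin B}g_{ij}m_j^{(B)}(s)\Big),
\end{equation}
so that every zero of either function in $\eta\cD_0$ has a partner within distance $N^{-1/50}$.
\end{theorem}

Theorem \ref{thm:main} also has consequences for real parameters. Let $m_{i_1\dots i_n}$ denote the joint cumulant of $\sigma_{i_1},\dots,\sigma_{i_n}$ under the Gibbs measure at $\kappa=1$.

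\begin{cor}\label{cor:main}
Let $h\neq0$. If $0<t\le t_0$ and $v$ is computed for $(\alpha,\gamma)=(0,1)$, then
\[
\frac1{\sqrt{\log N}}\,\limsup_{n\to\infty}\Big|\frac1{n!}\sum_{i_1,\dots,i_n}m_{i_1\dots i_n}\Big|^{1/n}\longrightarrow\frac{\sqrt{8v}}{\pi}
\]
in probability. Furthermore, at fixed $h$, the radius of convergence of the expansion of $\log Z_N$ in powers of $\beta$ tends to zero in probability.
\end{cor}

\begin{remark}\rm
For small $t$, the limiting free energy is given by the replica-symmetric formula \cite[Chapter 1]{Tal1}, which is real analytic in $(t,h)$ for $t>0$ and $h\ne0$. The zeros found here therefore do not signal a phase transition. Formula \eqref{eq:v} makes sense whenever the strict AT condition holds, and it suggests that $y_*$ vanishes on the AT line. We do not prove this: our $t_0$ is very small, and we have optimized neither $t_0$ nor the factor $1.001$. Our statements concern a window around one fixed real point, and we make no claim of uniformity in that point.
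\end{remark}

Estimates on the real axis alone cannot exclude zeros, because a contribution to $Z_N$ that is negligible for real $s$ may dominate for complex $s$. We therefore solve the TAP equations at complex parameters, condition on the solution, and compute a second moment with complex weights. For real parameters, the conditional second moment method for the SK model is due to Bolthausen \cite{Bolt1,Bolt2}, and the relation between his iteration and \eqref{eq:hTAP} was established in \cite{ChTa}. Conditioning on a TAP solution through the Kac--Rice formula appears in \cite{FMM,Hua,HMP}, and Lemma \ref{lm:resample} below is a variant of that idea. The additional difficulties here are the oscillation of the weights and the spins whose fields come close to a pole.

Section \ref{sec:notation} fixes the notation and introduces a truncated TAP equation. Section \ref{sec:cavity} studies its cavity fields, and Section \ref{sec:holo} constructs $B$ and removes the truncation. In Section \ref{sec:factor}, we factorize $Z_N$, and in Section \ref{sec:proof}, we deduce the results stated above.

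\section{Notation}\label{sec:notation}

We denote by $L$ absolute constants and by $C$ constants that may depend on $t,h,\alpha,\gamma,K$. Both may change from line to line. The constant $t_0$ is chosen so that finitely many expressions of the form $L\sqrt t$ are small, and $N$ is always large. For $x,y\in\CC^N$, the product $x\cdot y=\sum_ix_iy_i$ is \emph{bilinear}. We write $|x|$ for the Euclidean norm, $|x|_\infty$ for the maximum norm, $\|x\|_p=(N^{-1}\sum_i|x_i|^p)^{1/p}$, and $\mathbf 1=(1,\dots,1)$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Divided differences are denoted by $f[s_1,\dots,s_k]$.

An event holds with high probability (w.h.p.) if its probability tends to one, and with overwhelming probability (w.o.p.) if its complement has probability $O(N^{-D})$ for every $D$. We write $O_\prec(a)$ for a quantity that is bounded by $N^\epsilon a$ w.o.p., for every $\epsilon>0$. Recall that $\|G\|\le3\sqrt t$ w.o.p. We set $c_0=10^{-3}$, $\omega=\log\log N$ and
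\[
\cD_r=\{z:|\re z|<K+r,\ |\im z|<(1+c_0+rc_0)y_*\},\qquad 0\le r\le1.
\]

Let $U$ be the set of points whose distance from the poles $\ii\pi(\mathbb Z+\frac12)$ of $\tanh$ exceeds $10^{-6}$. We fix a map $T:\CC\to\CC$ that equals $\tanh$ on $U$, is smooth as a map of $\R^2$, and is bounded together with its first derivatives. Fix $s_0\in(0,1]$ with $|\alpha|s_0\le1/2$. For $|s|\le s_0$ and $A\subset\{1,\dots,N\}$, consider the following equation for $x\in\CC^N$:
\begin{equation}\label{eq:TAP}
x=h_s\mathbf 1+\kappa_sGm-bm,\qquad m_j=T(x_j)1_{j\notin A},\qquad b=t\kappa_s^2\Big(1-\frac{m\cdot m}N\Big).
\end{equation}
If $\|G\|<10\sqrt t$, the right hand side is Lipschitz in $x$ with constant $L\sqrt t\le1/2$. Hence there is a unique solution $X^{(A)}(s)$, with an associated vector $m^{(A)}(s)$, and both are real for real $s$. If $r(x)$ denotes the difference of the two sides of \eqref{eq:TAP}, then
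\begin{equation}\label{eq:stab}
|x-X^{(A)}(s)|\le2|r(x)|\qquad\text{for all }x\in\CC^N.
\end{equation}
In particular, the solution is $C\sqrt N$-Lipschitz in $s$ and in $G$. Bounds that hold w.o.p.\ for each $s$ will therefore be extended to all $s$ by an $N^{-2}$-net without further comment.

The equations for $j\notin A$ form a closed system. We regard $m^{(A)}$ as a function of $(g_{jk})_{j,k\notin A}$ alone, and set it to zero if this matrix has norm at least $10\sqrt t$. We omit the superscript for $A=\emptyset$ and write $(i)$ for $(\{i\})$. From now on, $m$ always refers to \eqref{eq:TAP} and not to the Gibbs measure. The cavity fields are
\[
Y_i(s)=h_s+\kappa_s\sum_{j\ne i}g_{ij}m_j^{(i)}(s).
\]

\section{Bounds on the Cavity Fields}\label{sec:cavity}

We begin with a rough comparison that holds for complex $s$ and uniformly in $A$.

\begin{lemma}\label{lm:rough}
W.o.p., for all $|s|\le s_0$, $|A|\le N^{1/100}$ and $i$, we have
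\begin{align}
|m^{(A)}(s)-m(s)|+|X^{(A)}(s)-X(s)|&\le L|A|^{1/2},\label{eq:l2}\\
|X_i^{(A)}(s)-Y_i(s)|&\le Lt\,1_{i\notin A}+N^{-1/3}.\label{eq:linf}
\end{align}
\end{lemma}

\begin{proof}
Inserting $X^{(A\cup A')}$ into the equation for $A$, we obtain from \eqref{eq:stab} that
\begin{equation}\label{eq:remove}
|X^{(A\cup A')}-X^{(A)}|\le L\sqrt t\,|A'|^{1/2}.
\end{equation}
This proves \eqref{eq:l2}. Suppose next that $i\in A$ and $|A|\le N^{1/100}+1$. Then
\[
X_i^{(A)}-Y_i=\kappa_s\sum_{j\ne i}g_{ij}\big(m_j^{(A)}-m_j^{(i)}\big).
\]
Given the matrix $(g_{jk})_{j,k\ne i}$, of norm at most $3\sqrt t$, this is a centered Gaussian of variance at most $L|A|/N$. It exceeds $N^{-1/3}/4$ with probability at most $e^{-N^{0.3}}$, which allows a union bound over $i$ and $A$. Finally, if $i\notin A$, then
\[
X_i^{(A)}-X_i^{(A\cup\{i\})}=\kappa_s\sum_{j\ne i}g_{ij}\big(m_j^{(A)}-m_j^{(A\cup\{i\})}\big)+(\kappa_sg_{ii}-b)m_i^{(A)}.
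\]
By Cauchy--Schwarz and \eqref{eq:remove}, this is bounded by $Lt+O_\prec(N^{-1/2})$.
\end{proof}

For real $s$, the Onsager term cancels the error of order $t$. The proof uses the resolvent that \cite{ABSY} associates with the two point functions.

\begin{lemma}\label{lm:real}
Uniformly in $i$ and in real $|s|\le s_0$, we have $X_i(s)=Y_i(s)+O_\prec(N^{-1/2})$.
\end{lemma}

\begin{proof}
We absorb $\kappa_s$ into $G$ and $t$, and write $\approx$ for equality up to $O_\prec(N^{-1/2})$ in the Euclidean or operator norm. Set $d_j=1-m_j^2$ and
\[
D=\mathrm{diag}(d_j),\qquad H=G-b+\frac{2t}Nmm^T,\qquad R=(D^{-1}-H)^{-1}=D(1-HD)^{-1}.
\]
Then $\|H\|\le1/2$ and $\|R\|\le2$. Let $D^{(i)},H^{(i)},R^{(i)}$ be the corresponding matrices on the coordinates $j\ne i$, built from $m^{(i)}$. They are independent of $g=(g_{ij})_{j\ne i}$, so the entries of $w=(1-H^{(i)}D^{(i)})^{-1}g$ are $O_\prec(N^{-1/2})$.

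Consider \eqref{eq:TAP} for $A=\{i\}$ on the coordinates $j\ne i$, with the additional field $m_ig$. The restriction of $X$ solves it up to a residual of norm $O(N^{-1/2})$. By Taylor expansion, $X^{(i)}+m_iw$ solves it up to $O(|w|_\infty|w|+N^{-1/2})$. The contraction property thus gives $X\approx X^{(i)}+m_iw$ and $m\approx m^{(i)}+m_iR^{(i)}g$ on these coordinates. Consequently,
\begin{equation}\label{eq:onsager}
X_i\approx Y_i+\big(g\cdot R^{(i)}g-b\big)m_i.
\end{equation}

It also follows that the inverse $\widehat R$ of the $i$-th minor of $D^{-1}-H$ satisfies $\widehat R\approx R^{(i)}$. Extended by zero, $\widehat R$ differs from $R$ by a bounded matrix of rank one. Concentration of Gaussian quadratic forms therefore yields
\[
g\cdot R^{(i)}g-b\approx\Delta:=\frac tN\Tr R-b=\frac tN\sum_j(R_{jj}-d_j).
\]
Since $H_{ii}\approx-b$, $(H_{ij})_{j\neq i}\approx g$ and $|\Delta|\le3t$, the Schur complement formula gives $R_{ii}\approx d_i/(1-d_i\Delta)$. Summing over $i$, we find $|\Delta|\le2t|\Delta|+O_\prec(N^{-1/2})$. Hence $\Delta\approx0$, and \eqref{eq:onsager} proves the claim.
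\end{proof}

\begin{lemma}\label{lm:overlap}
There is a smooth kernel $q(s,s')$ on $[-s_0,s_0]^2$ such that, uniformly,
\begin{equation}\label{eq:overlap}
N^{-1}m(s)\cdot m(s')=q(s,s')+O_\prec(N^{-1/2}).
\end{equation}
If $\cY$ is a Gaussian process with mean $h_s$ and covariance $t\kappa_s\kappa_{s'}q(s,s')$, and $\mu(s)=\tanh\cY(s)$, then $q(s,s')=\E\,\mu(s)\mu(s')$. In particular, $q(s,s)=q(s)$.
\end{lemma}

\begin{proof}
Fix real $s_1,s_2$. For a positive semidefinite $2\times2$ matrix $Q$, let $\Psi(Q)_{kl}=\E\tanh y_k\tanh y_l$, where $y$ is Gaussian with mean $(h_{s_k})_k$ and covariance $(t\kappa_{s_k}\kappa_{s_l}Q_{kl})_{kl}$. By Gaussian interpolation, $\Psi$ is $Lt$-Lipschitz in $Q$, and all its derivatives in $(s_1,s_2,Q)$ are bounded on bounded sets. It thus has a unique fixed point, whose entries we call $q(s_k,s_l)$. The derivatives of the iterates $\Psi^n(0)$ in $(s_1,s_2)$ are bounded uniformly in $n$. This follows by induction on their order, since the derivative of highest order enters the recursion with a factor $Lt\le1/2$. Hence $q$ is smooth.

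The matrix $Q_N=(N^{-1}m(s_k)\cdot m(s_l))_{kl}$ is $C$-Lipschitz in $G$ on $\{\|G\|<10\sqrt t\}$, so that $Q_N=\E Q_N+O_\prec(N^{-1/2})$ by Gaussian concentration. By \eqref{eq:l2}, the same estimate holds for the overlaps of $m^{(1)}$. Using symmetry, Lemma \ref{lm:real} and the conditional Gaussian law of $Y_1$, we obtain
\[
\E Q_N=\big(\E\,m_1(s_k)m_1(s_l)\big)_{kl}=\Psi(\E Q_N)+O(N^{-1/2+\epsilon})
\]
for every $\epsilon>0$. The contraction property gives \eqref{eq:overlap}. This also shows that the kernel is positive semidefinite, so that $\cY$ exists.
\end{proof}

We will repeatedly use the following consequence. Given $(g_{jk})_{j,k\ne i}$, the process $Y_i$ is Gaussian on the real axis, with mean $h_s$ and covariance
\begin{equation}\label{eq:cov}
\mathrm{Cov}\big(\cY(s),\cY(s')\big)+O_\prec(N^{-1/2}).
\end{equation}
The error remains negligible after taking divided differences with step $\eta$. Since $q$ is smooth, $\cY$ is smooth in every $L^p(\Pp)$, $p<\infty$. We define $\rho\in\R$ and a centered Gaussian $\xi$, independent of $\cY(0)$, by the regression
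\[
\cY'(0)=\gamma+\rho\,(\cY(0)-h)+\xi.
\]

\begin{lemma}\label{lm:v}
We have $\Var\xi=v>0$. For all sufficiently small $\delta>0$, the random variables $\mu(0),\mu'(0),\mu''(0),\mu(\delta),\mu(2\delta)$ are linearly independent.
\end{lemma}

\begin{proof}
Write $\cY(0)=h+\sqrt{tq}\,Z$. As $\rho$ is the logarithmic derivative of the standard deviation of $\cY(s)$ at $s=0$, we have $\mu'(0)=\dot\tau+(1-\tau^2)\xi$. The factor $\kappa_s$ does not affect the conditional variance of $\cY'(0)$ given $\cY(0)$. Therefore,
\[
\Var\xi=t\Big(\E\,\mu'(0)^2-\frac{(\E\,\mu(0)\mu'(0))^2}q\Big)=t\Big(\E\,\dot\tau^2-\frac{(\E\,\tau\dot\tau)^2}q\Big)+t\,\E(1-\tau^2)^2\,\Var\xi,
\]
which is \eqref{eq:v}. Now, $\dot\tau=(1-\tau^2)(\gamma+cZ)$ with $c=\partial_s(\kappa_s\sqrt{tq(s)})|_{s=0}$. If $\gamma=c=0$, then $q'(0)=2\E\,\tau\dot\tau=0$, and hence $\alpha=0$, which is excluded. So $\dot\tau$ is a non-zero function of $Z$ that vanishes at infinity. It is not proportional to $\tau$, and thus $v>0$.

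For the last claim, realize $\cY(0),\cY'(0),\cY''(0),\cY(\delta),\cY(2\delta)$ as affine functions of a standard Gaussian vector in $\R^5$. A linear relation then extends to an identity of meromorphic functions on $\CC^5$. Since $q,v>0$, the linear parts of $\cY(0),\cY(\delta),\cY(2\delta)$ are pairwise non-proportional for small $\delta$. The corresponding polar hyperplanes are distinct, so the coefficients of $\mu(\delta)$ and $\mu(2\delta)$ vanish. Along $\{\cY(0)=\ii\pi/2\}$, the function $\cY'(0)$ is not identically zero, and $\mu(0),\mu'(0),\mu''(0)$ have poles of order exactly one, two and three. Their coefficients vanish as well.
\end{proof}

\section{Holomorphic Solutions of the TAP Equations}\label{sec:holo}

Although $T$ is not holomorphic, the solution of \eqref{eq:TAP} is close to a complex polynomial on the scale $\eta$. We set
\[
\xi_i=Y_i[0,\eta]-\gamma-\rho\,(Y_i(0)-h),\qquad \xi_*=\sqrt{2v\log N},
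\]
and note that $\eta\xi_*y_*=\pi/2$.

\begin{lemma}\label{lm:taylor}
W.h.p., there are polynomials $p(s)=\sum_{k=0}^2p_ks^k$ and $u(s)=\sum_{k=0}^2u_ks^k$ with $\|p_k\|_3+\|u_k\|_3\le\omega^C$ such that
\begin{equation}\label{eq:taylor}
\|X^{(A)}(s)-p(s)\|_2+\|m^{(A)}(s)-u(s)\|_2\le\omega^C\eta^3
\end{equation}
for all $s\in\eta\cD_1\cup\{\eta,2\eta\}$ and $|A|\le N^{1/100}$. Moreover, w.h.p., uniformly in $i$ and $z\in\cD_1$,
\begin{equation}\label{eq:linear}
Y_i(\eta z)=(1+\rho\eta z)\,Y_i(0)+z\,\eta\xi_i+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Let $p$ interpolate the vector $Y(s)$ at $s=0,\eta,2\eta$. By \eqref{eq:cov}, each entry of each $p_k$ is conditionally Gaussian, w.o.p.\ with bounded mean and variance. Hence $\|p_k\|_6\le\omega$ w.h.p. For real $x$ and all complex $w$, we have
\[
\big|T(x+w)-\tanh x-w\tanh'x-\tfrac12w^2\tanh''x\big|\le L|w|^3.
\]
We set, entrywise, $u_0=\tanh p_0$, $u_1=p_1\tanh'p_0$ and $u_2=p_2\tanh'p_0+\frac12p_1^2\tanh''p_0$. Then $\|T(p(s))-u(s)\|_2\le\omega^C\eta^3$ for $s=O(\eta)$.

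It follows that the residual $r(p(s))$ in \eqref{eq:TAP}, with $A=\emptyset$, is within $\omega^C\eta^3$ of a quadratic polynomial in $s$, in the norm $\|\cdot\|_2$. By Lemma \ref{lm:real}, the residual is $O_\prec(N^{-1/2})$ at the three nodes. Lagrange interpolation bounds the polynomial, and hence the residual, by $\omega^C\eta^3$ for all $s=O(\eta)$. Now \eqref{eq:stab} and \eqref{eq:l2} give \eqref{eq:taylor}.

Next, $Y_i(s)-Y_i(0)-sY_i[0,\eta]=\sum_{j\ne i}g_{ij}w_j$, where $w$ is the difference between $\kappa_sm^{(i)}(s)$ and its linear interpolant at $0$ and $\eta$. Since $w$ is independent of the $i$-th row, the sum is w.o.p.\ at most $(\log N)^{3/5}\|w\|_2+N^{-1}$, for all $i$ and $s$. By \eqref{eq:taylor}, $\|w\|_2\le\omega^C\eta^2$, and \eqref{eq:linear} follows.
\end{proof}

We want to remove the spins for which $|\xi_i|$ is close to $\xi_*$. For the conditioning in the next section, it is important to select them by looking only at solutions at a fixed distance from $s=0$. Let
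\[
\zeta_i=\delta^{-1}\big(X_i(2\delta)-X_i(\delta)\big)-\rho X_i(\delta).
\]
By Lemma \ref{lm:real} and \eqref{eq:cov}, the difference $\zeta_i-\xi_i$ is, up to $o(1)$, conditionally Gaussian with bounded mean and with variance $O(\delta^2)+o(1)$. We fix $\delta\in(0,s_0/2)$ so small that Lemma \ref{lm:v} applies and that $\max_i|\zeta_i-\xi_i|\le c_0\xi_*$ w.h.p. Then we define
\begin{equation}\label{eq:B}
B=\{i:|\zeta_i|>(1-3c_0)\xi_*\}.
\end{equation}
The conditional variance of $\xi_i$ is $v+o(1)$, and $1-(1-4c_0)^2<1/100$. Gaussian tail bounds and Markov's inequality thus show that, w.h.p.,
\begin{equation}\label{eq:Bprop}
\begin{gathered}
\{i:|\xi_i|>(1-2c_0)\xi_*\}\subset B\subset\{i:|\xi_i|>(1-4c_0)\xi_*\},\qquad|B|\le N^{1/100},\\
\max_i|\xi_i|\le(1+c_0)\xi_*,\qquad|Y(0)|_\infty+|X(\delta)|_\infty+|X(2\delta)|_\infty\le C/\eta,
\end{gathered}
\end{equation}
and that $\|X(\delta)\|_3+\|X(2\delta)\|_3\le\omega$.

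\begin{lemma}\label{lm:holo}
W.h.p., $X_j^{(B)}(s)\in U$ for all $j\notin B$ and $s\in\eta\cD_1$. Moreover, $X^{(B)}$ and $m^{(B)}$ are holomorphic on $\eta\cD_1$, and $|X^{(B)}|_\infty\le C/\eta$ there.
\end{lemma}

\begin{proof}
Let $j\notin B$ and $z\in\cD_1$. If $|Y_j(0)|$ exceeds a large constant $C$, then \eqref{eq:linear} gives $|\re Y_j(\eta z)|\ge1$. Otherwise, it gives
\[
|\im Y_j(\eta z)|\le(1+2c_0)(1-2c_0)\frac\pi2+o(1)\le\frac\pi2-6\cdot10^{-6}.
\]
The bound \eqref{eq:linf} is uniform in $A$, so it applies to the random set $B$. This proves the first claim if $t_0$ is small. Near the solution, \eqref{eq:TAP} is therefore a holomorphic equation with invertible Jacobian, and the implicit function theorem gives holomorphy. The last bound follows from \eqref{eq:linf}, \eqref{eq:linear} and \eqref{eq:Bprop}.
\end{proof}

For a set $B$ and a non-real $z\in\cD_1$, we collect four solutions in the vector
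\begin{equation}\label{eq:x}
\bx=\big(X(\delta),X(2\delta),X^{(B)}(0),X^{(B)}(\eta z)\big)\in\R^{3N}\times\CC^N\cong\R^{5N}.
\end{equation}
Let $V(\bx)$ be the real $N\times5$ matrix with columns
\[
m(\delta),\quad m(2\delta),\quad m^{(B)}(0),\quad\re m^{(B)}(\eta z),\quad\im m^{(B)}(\eta z).
\]
We call $\bx$ \emph{regular} if $V(\bx)$ has rank five and
\begin{equation}\label{eq:regular}
|w|_\infty\le N^{-2/5},\qquad\sum_iw_i^2\,\big|m_i^{(B)}(\eta z)-m_i^{(B)}(0)\big|\le\eta^{1/2}
\end{equation}
for all $w\in\{N^{-1/2}\mathbf 1,e,Ge\}$, where $e$ is any Euclidean unit vector in the range of $V(\bx)$. Equation \eqref{eq:TAP} expresses $GV(\bx)$ as a function of $\bx$. So, for given $B$ and $z$, regularity is a property of $\bx$ alone.

\begin{lemma}\label{lm:regular}
W.h.p., with $B$ as in \eqref{eq:B}, the vector $\bx$ is regular for all non-real $z\in\cD_{3/4}$.
\end{lemma}

\begin{proof}
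Write $f=m^{(B)}$ and $s=\eta z$. Since $f(\bar s)=\overline{f(s)}$, the complexified range of $V$ is spanned by
\begin{equation}\label{eq:basis}
m(\delta),\quad m(2\delta),\quad f[0],\quad f[0,s],\quad f[0,s,\bar s].
\end{equation}
We apply Cauchy's formula for divided differences on the boundary of $\eta\cD_{7/8}$. It shows that the last three vectors have entries $O(\eta^{-2})$ and, by \eqref{eq:taylor}, that they lie within $\omega^C\eta$ of $u_0,u_1,u_2$ in $\|\cdot\|_2$. The same approximation holds for the real divided differences $m[0]$, $m[0,\eta]$, $m[0,\eta,2\eta]$. By \eqref{eq:overlap}, the normalized Gram matrix of \eqref{eq:basis} thus converges, uniformly in $z$, to that of $\mu(\delta),\mu(2\delta),\mu(0),\mu'(0),\mu''(0)/2$. This matrix is invertible by Lemma \ref{lm:v}. So $V$ has rank five, and $\sqrt Ne$ is a combination of the vectors \eqref{eq:basis} with bounded coefficients.

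The function $Gf=\kappa_s^{-1}(X^{(B)}-h_s\mathbf 1+bf)$ is holomorphic with entries $O(\eta^{-1})$. By \eqref{eq:taylor}, it is within $\omega^C\eta^3$ of a quadratic polynomial whose coefficients are bounded by $\omega^C$ in $\|\cdot\|_3$. Cauchy's formula applies to it as before. The vectors $Gm(\delta)$ and $Gm(2\delta)$ are controlled by \eqref{eq:TAP} and the bounds on $X(\delta)$ and $X(2\delta)$. Altogether, each $w$ in \eqref{eq:regular} satisfies
\[
\sqrt N|w|_\infty\le C\eta^{-3},\qquad\sqrt Nw=w'+w'',\qquad\|w'\|_3\le\omega^C,\qquad\|w''\|_2\le\omega^C\eta.
\]
The vector $f(s)-f(0)$ has bounded entries and $\|f(s)-f(0)\|_2\le\omega^C\eta$, so that $\|f(s)-f(0)\|_3\le\omega^C\eta^{2/3}$. H\"older's inequality now bounds the sum in \eqref{eq:regular} by $\omega^C\eta^{2/3}\le\eta^{1/2}$.
\end{proof}

\section{Factorization of the Partition Function}\label{sec:factor}

Given $m=m^{(B)}(s)$, we set $\hs=\sigma-m$ and $t_s=t\kappa_s^2$, and we define
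\[
\nu_s(\sigma)=\prod_{i=1}^N\frac{1+m_i\sigma_i}2,\qquad W_s(\sigma)=\exp\Big(\frac{\kappa_s}2\,\hs\cdot G\hs-\frac{t_s}{4N}(\hs\cdot\hs)^2+\frac{t_s}N(m\cdot\hs)^2\Big).
\]
Thus $\nu_s$ is a complex product measure of total mass one, under which the spins in $B$ are uniform. For $A\subset B$, let
\[
F_A(s)=\sum_\sigma\nu_s(\sigma)W_s(\sigma)\prod_{i\in A}\sigma_i.
\]
Equation \eqref{eq:TAP} and the identity $\hs\cdot\hs=N-m\cdot m-2m\cdot\hs$ imply that
\[
\frac{\kappa_s}2\sigma\cdot G\sigma+h_s\mathbf 1\cdot\sigma=\sigma\cdot X^{(B)}+\log W_s(\sigma)+b\,m\cdot m-\frac{\kappa_s}2m\cdot Gm+\frac{t_s}{4N}(N-m\cdot m)^2.
\]
On the event of Lemma \ref{lm:holo}, we have $m_j=\tanh X_j^{(B)}$ for $j\notin B$. Summing over $\sigma$, we obtain a holomorphic function $\phi$ without zeros on $\eta\cD_1$ such that
\begin{equation}\label{eq:factor}
Z_N(s)=\phi(s)\prod_{i\in B}\cosh X_i^{(B)}(s)\;\sum_{A\subset B}F_A(s)\prod_{i\in A}\tanh X_i^{(B)}(s).
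\end{equation}
To control the last sum, we set $\lambda=N^{1/10}$ and estimate
\[
\Gamma(z)=|F_\emptyset(\eta z)-F_\emptyset(0)|^2+\sum_{\emptyset\ne A\subset B}\lambda^{2|A|}|F_A(\eta z)|^2.
\]

In the next two lemmas, $B$ is a deterministic set with $|B|\le N^{1/100}$, and $z\in\cD_1$ is fixed and non-real. Let $\bx=\bx(G)$ be as in \eqref{eq:x}, let $P$ be the orthogonal projection onto the range of $V(\bx)$, and let $\Pi_\bx M=P^\perp MP^\perp$. For an independent copy $\tG$ of $G$, with expectation $\tE$, we set
\[
G^*=G+\Pi_\bx(\tG-G).
\]
The first lemma says that, given $\bx$, we may treat the block $\Pi_\bx G$ as fresh randomness.

\begin{lemma}\label{lm:resample}
Let $\mathcal A$ be a Borel set of vectors $\bx$ for which $V(\bx)$ has rank five, and let
\[
\mathcal E=\big\{G:\|G\|<10\sqrt t,\ \bx(G)\in\mathcal A,\ \|GP\|\le3\sqrt t\big\}.
\]
Then, for every Borel function $\Theta\ge0$,
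\[
\E\big[1_{\mathcal E}1_{\|G\|\le3\sqrt t}\,\Theta(G,\bx(G))\big]\le L\,\Pp(\mathcal E)\,\sup_{G\in\mathcal E}\big(\tE\,\Theta(G^*,\bx(G))^2\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
The four equations for $\bx$ can be written as
\[
E(G,\bx):=E_0(\bx)-\mathcal L\big(GV(\bx)\big)=0,
\]
where $E_0$ is smooth and $\mathcal L$ is linear. For $\|G\|<10\sqrt t$, we have $\|\partial_\bx E-1\|\le1/2$. So $\bx(G)$ is smooth and $J(G,\bx)=\det\partial_\bx E(G,\bx)$ is positive.

Consider the map $\iota(G,\tG)=(G^*,\tG+G-G^*)$ on the open set where $\|G\|,\|G^*\|<10\sqrt t$ and $V$ has rank five. Since $G^*V=GV$, uniqueness gives $\bx(G^*)=\bx(G)$. Thus $\iota$ exchanges the blocks $\Pi_\bx G$ and $\Pi_\bx\tG$. It is a smooth involution, and it preserves the Gaussian density.

Let us compute its Jacobian. The differential of $\iota$ is the sum of the orthogonal involution $O$, which exchanges the blocks at fixed $\bx$, and the map
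\[
(dG,d\tG)\mapsto(\Lambda,-\Lambda),\qquad\Lambda=\big(\partial_\bx\Pi_\bx[d\bx]\big)(\tG-G),\qquad d\bx=(\partial_\bx E)^{-1}\mathcal L(dG\,V).
\]
The first component of $O(\Lambda,-\Lambda)$ is $\Lambda-2\Pi_\bx\Lambda$, and $(\Pi_\bx\Lambda)V=0$. Differentiating the identity $(\Pi_\bx M)V(\bx)=0$ in $\bx$, at $M=\tG-G$, gives $\Lambda V=-(G^*-G)\partial_\bx V[d\bx]$. Hence
\[
\mathcal L\big((\Lambda-2\Pi_\bx\Lambda)V\big)=\big(\partial_\bx E(G^*,\bx)-\partial_\bx E(G,\bx)\big)d\bx.
\]
Using $\det(1+M_1M_2)=\det(1+M_2M_1)$, we conclude that $|\det D\iota|=J(G^*,\bx)/J(G,\bx)$.

Now let $\Omega_1=\mathcal E\cap\{\|\Pi_\bx G\|\le3\sqrt t\}$ and $\Omega=\Omega_1\cap\{\|\Pi_\bx\tG\|\le3\sqrt t\}$. On $\Omega$, we have $\|G^*\|\le9\sqrt t$, so $\Omega$ is invariant under $\iota$. For $G\in\Omega_1$, the condition on $\tG$ defines a convex set of probability at least $1/2$. On this set, $\log J(G^*,\bx)$ is $L\sqrt N$-Lipschitz in $\tG$ with respect to $\|\cdot\|_F$, because $\|(\partial_\bx E)^{-1}\|_F\le L\sqrt N$. Let $j(G)$ be its median, conditionally on this set. This number depends only on $\bx$ and $GP$, so $j(G^*)=j(G)$. With $\ell(G)=\log J(G,\bx(G))-j(G)$, Gaussian concentration gives
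\[
\tE\big[1_\Omega e^{\ell(G^*)}\big]\ge\tfrac14,\qquad\tE\big[1_\Omega e^{2\ell(G^*)}\big]\le L\qquad\text{for }G\in\Omega_1.
\]
The change of variables by $\iota$ reads
\[
\E\big[1_\Omega\Theta(G,\bx)\big]=\E\big[1_\Omega\Theta(G^*,\bx)\,e^{\ell(G^*)-\ell(G)}\big].
\]
For $\Theta=1$, it yields $\E[1_{\Omega_1}e^{-\ell(G)}]\le4\Pp(\mathcal E)$. For general $\Theta$, we apply Cauchy--Schwarz in $\tG$ on the right hand side and use this bound. The left hand side is at least half of the expectation in the lemma.
\end{proof}

We denote by $W_s^*$, $F_A^*$ and $\Gamma^*$ the quantities obtained by replacing $G$ with $G^*$ in $W_s$, while keeping $\bx$ fixed.

\begin{lemma}\label{lm:moment}
Uniformly in $B$, $z$ and in all $G$ such that $\bx(G)$ is regular and $\|GP\|\le3\sqrt t$,
\[
\tE\,\Gamma^*(z)=o(1),\qquad\widetilde\Pp\big(F^*_\emptyset(0)\le e^{-r}\big)\le Ce^{-r^2/C}\quad\text{for all }r\ge0.
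\]
\end{lemma}

\begin{proof}
\emph{Step 1: Integration over $\tG$.} Let $s\in\{0,\eta z\}$ and $\sigma^\perp=P^\perp\hs$. We have
\[
W^*_s(\sigma)=\exp\Big(\frac{\kappa_s}2\sigma^\perp\cdot\tG\sigma^\perp-\frac{t_s}{4N}(\sigma^\perp\cdot\sigma^\perp)^2+Q_s(\sigma)\Big),
\]
where
\[
\begin{split}
Q_s(\sigma)={}&\frac{\kappa_s}2\,\hs\cdot(GP+PG-PGP)\hs+\frac{t_s}N(m\cdot\hs)^2\\
&-\frac{t_s}2\Big(1-\frac{m\cdot m+2m\cdot\hs}N\Big)\hs\cdot P\hs+\frac{t_s}{4N}(\hs\cdot P\hs)^2.
\end{split}
\]
For a second replica $\sigma'$ and $s'\in\{0,\eta z\}$, we write $m'=\overline{m^{(B)}(s')}$ and $\hs'=\sigma'-m'$. The Gaussian integral gives $\tE\,W^*_s(\sigma)\overline{W^*_{s'}(\sigma')}=e^{\mathcal P}$, with
\begin{equation}\label{eq:P}
\mathcal P=Q_s(\sigma)+\overline{Q_{s'}(\sigma')}+\frac{t\kappa_s\overline{\kappa_{s'}}}{2N}\big(\hs\cdot\hs'-\hs\cdot P\hs'\big)^2.
\end{equation}
Let $\pi=\bigotimes_i\pi_i$ be the complex measure on pairs $(\sigma,\sigma')$ defined by
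\[
\pi_i=\tfrac14(1+m_i\sigma_i)(1+m_i'\sigma_i')\quad(i\notin B),\qquad\pi_i=\tfrac14(1+\theta\sigma_i\sigma_i')\quad(i\in B),
\]
and write $\mathcal I(s,s',\theta)=\pi(e^{\mathcal P})$. Expanding $\prod_{i\in B}(1+\lambda^2\sigma_i\sigma_i')$, we see that
\begin{equation}\label{eq:three}
\tE\,\Gamma^*(z)=\mathcal I(\eta z,\eta z,\lambda^2)-2\re\mathcal I(\eta z,0,0)+\mathcal I(0,0,0).
\end{equation}

\emph{Step 2: A convergent expansion.} Let $e_1,\dots,e_5$ be an orthonormal basis of the range of $V$. Let $S\in\CC^{21}$ consist of the statistics
\[
e_k\cdot\hs,\quad t^{-1/2}Ge_k\cdot\hs,\quad e_k\cdot\hs',\quad t^{-1/2}Ge_k\cdot\hs'\quad(1\le k\le5),\qquad N^{-1/2}\hs\cdot\hs'.
\]
The vectors $m$ and $m'$ lie in the complex span of the $e_k$ and have norm at most $L\sqrt N$. Hence
\[
\mathcal P=\mathcal P_2(S)+N^{-1/2}\mathcal P_3(S)+N^{-1}\mathcal P_4(S),
\]
where $\mathcal P_n$ is homogeneous of degree $n$, with coefficients bounded by $L\sqrt t$. Moreover, $S=\sum_if_i(\sigma_i,\sigma_i')$, where $\pi_i(f_i)=0$ for $i\notin B$ and $|f_i|\le a_i$ with
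\[
\sum_ia_i^2\le L,\qquad\max_ia_i\le CN^{-2/5},\qquad\lambda^2\sum_{i\in B}a_i=o(1).
\]

Each $\pi_i$ has mass one. Its total variation is at most $L$ for $i\notin B$, and at most $\lambda^2$ for $i\in B$. For $y\in\CC^{21}$ and $r_i=a_i|y|$, it follows that
\[
|\pi_i(e^{y\cdot f_i})-1|\le\begin{cases}L(e^{r_i}-1-r_i)\le e^{L\min(r_i,r_i^2)}-1,&i\notin B,\\ \lambda^2(e^{r_i}-1)\le e^{\lambda^2r_i}-1,&i\in B.\end{cases}
\]
The entire function $M(y)=\pi(e^{y\cdot S})$ therefore satisfies
\[
|M(y)|\le\exp\big(|y|+L\min(|y|^2,\sqrt N|y|)\big).
\]
Let $S^{\mathbf n}$ be a monomial of degree $n\ge1$. Cauchy's estimate on the polydisc of radius $\max(\sqrt n,n/\sqrt N)$ gives
\begin{equation}\label{eq:monomial}
|\pi(S^{\mathbf n})|\le L^n\min(n,N)^{n/2}.
\end{equation}
The power $\mathcal P^k$ is a combination of terms $N^{k-n/2}S^{\mathbf n}$ with $2k\le n\le4k$, and the absolute values of the coefficients sum to at most $(L\sqrt t)^k$. Since $N^{k-n/2}\min(n,N)^{n/2}\le(4k)^k$, we arrive at
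\begin{equation}\label{eq:series}
\frac{|\pi(\mathcal P^k)|}{k!}\le(L\sqrt t)^k\le2^{-k}.
\end{equation}

\emph{Step 3: Comparison of the three terms.} By \eqref{eq:series}, it suffices to show for each fixed $k$ that $\pi(\mathcal P^k)$ takes the same value, up to $o(1)$, in the three cases of \eqref{eq:three}. By \eqref{eq:monomial}, we may replace $\mathcal P$ by $\mathcal P_2$. The coefficients of $\mathcal P_2$ depend on $s$ only through $\kappa_s$ and the numbers $N^{-1/2}m\cdot e_l$, and similarly for $s'$. They agree up to $o(1)$ by \eqref{eq:regular} with $w=N^{-1/2}\mathbf 1$.

Since $\sum_ia_i^3=o(1)$ and the sites in $B$ contribute a factor $1+o(1)$, we have, locally uniformly in $y$,
\[
M(y)=e^{y\cdot\Xi y/2}+o(1),\qquad\Xi=\sum_{i\notin B}\pi_i(f_if_i^T).
\]
So the moments of $S$ of fixed degree are, up to $o(1)$, fixed polynomials in $\Xi$. The non-zero entries of $\Xi$ are of the form
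\[
\sum_{i\notin B}w_i\tilde w_i(1-m_i^2),\qquad\sum_{i\notin B}w_i\tilde w_i\big(1-(m_i')^2\big),\qquad\frac1N\sum_{i\notin B}(1-m_i^2)\big(1-(m_i')^2\big),
\]
with $w,\tilde w$ among the vectors $e_l$ and $t^{-1/2}Ge_l$. By \eqref{eq:regular}, they also agree up to $o(1)$ in the three cases. This proves that $\tE\,\Gamma^*(z)=o(1)$.

\emph{Step 4: The lower bound.} We follow an argument of Talagrand \cite[Section 2.2]{Tal0}. For $s=0$, all quantities are real and $\nu_0$ is a probability measure. Let $F=F^*_\emptyset(0)$, viewed as a function of the standard Gaussian coordinates of $\tG$. Jensen's inequality and \eqref{eq:monomial} give $\tE F=\nu_0(e^{Q_0})\ge1/C$, and \eqref{eq:series} gives $\tE F^2\le2$. If $\chi\ge0$ denotes the last term in \eqref{eq:P}, then
\[
\tE|\nabla F|^2=\pi(\chi e^{\mathcal P})\le\pi(e^{\mathcal P+\chi})\le2,
\]
because Step 2 applies equally to $\mathcal P+\chi$. By the Paley--Zygmund and Markov inequalities, the set $\mathcal S=\{F\ge1/C,\ |\nabla\log F|\le C\}$ has probability at least $1/C$. As $\log F$ is convex, $\log F\ge-C-C\,\mathrm{dist}(\cdot,\mathcal S)$. Gaussian concentration of the distance completes the proof.
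\end{proof}

We now return to the random set $B$ of \eqref{eq:B}.

\begin{prop}\label{prop:factor}
For every $\epsilon>0$, w.h.p.,
\[
\bigg|\frac{Z_N(s)}{F_\emptyset(0)\,\phi(s)\prod_{i\in B}\cosh X_i^{(B)}(s)}-1\bigg|\le\epsilon
\]
for all $s\in\eta\cD_{1/2}$ such that $\max_{i\in B}|\tanh X_i^{(B)}(s)|\le N^{1/20}$.
\end{prop}

\begin{proof}
Let $\mathcal G$ be the event on which $\|G\|\le3\sqrt t$ and the conclusions of Section \ref{sec:holo} hold. Fix a non-real $z\in\cD_{3/4}$. For each deterministic $B$ with $|B|\le N^{1/100}$, we apply Lemma \ref{lm:resample} to the set $\mathcal A_B$ of regular $\bx$ whose first two components produce $B$ through \eqref{eq:B}. The solutions $X(\delta)$ and $X(2\delta)$ do not depend on $B$, so the corresponding events $\mathcal E_B$ are disjoint. We choose $\Theta=\Gamma(z)^{1/2}$ and $\Theta=1\{F_\emptyset(0)\le e^{-r}\}$, use Lemma \ref{lm:moment}, and sum over $B$. This gives
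\[
\E\big[1_{\mathcal G}\Gamma(z)^{1/2}\big]=o(1),\qquad\Pp\big(\mathcal G\cap\{F_\emptyset(0)\le e^{-r}\}\big)\le Ce^{-r^2/C},
\]
uniformly in $z$. On $\mathcal G$, the function $\Gamma^{1/2}$ is the norm of a holomorphic vector, and hence subharmonic. Its supremum over $\cD_{1/2}$ is therefore bounded by $C$ times its integral over $\cD_{3/4}$. It follows that $\sup_{\cD_{1/2}}\Gamma^{1/2}/F_\emptyset(0)\to0$ in probability. Finally, for $s=\eta z$ as in the statement, Cauchy--Schwarz yields
\[
\Big|\sum_{A\subset B}F_A(s)\prod_{i\in A}\tanh X_i^{(B)}(s)-F_\emptyset(0)\Big|^2\le\Gamma(z)\big(1+\lambda^{-2}N^{1/10}\big)^{|B|}\le2\Gamma(z).
\]
The claim now follows from \eqref{eq:factor}.
\end{proof}

\section{Proof of the Main Results}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:poles}]
Lemma \ref{lm:holo} provides the holomorphic solution, and the product \eqref{eq:product} equals $\prod_{i\in B}\cosh X_i^{(B)}(s)$. We work in the variable $z=s/\eta$. Let $i\in B$. By \eqref{eq:linf} and \eqref{eq:linear}, there are two cases. Either $|\re X_i^{(B)}|\ge1$ throughout $\cD_1$, or $|Y_i(0)|\le C$ and
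\begin{equation}\label{eq:affine}
X_i^{(B)}(\eta z)=Y_i(0)+z\,\eta\xi_i+o(1)\qquad\text{on }\cD_1.
\end{equation}
In the first case, $\cosh X_i^{(B)}$ has no zeros and $\tanh X_i^{(B)}$ is bounded. In the second case, \eqref{eq:Bprop} shows that $\eta|\xi_i|$ is bounded away from zero and that $|\im X_i^{(B)}|<\pi$. By Cauchy's estimate, the $z$-derivative of \eqref{eq:affine} is $\eta\xi_i+o(1)$ on the convex set $\cD_{1/2}$. So $\cosh X_i^{(B)}$ has at most two zeros there. They are simple, and they lie within $o(1)$ of
\begin{equation}\label{eq:zi}
z_i=-\frac{Y_i(0)}{\eta\xi_i}+\ii\,y_*\frac{\xi_*}{|\xi_i|}
\end{equation}
and of $\bar z_i$. The same derivative bound shows that every $z\in\cD_{1/4}$ with $|\tanh X_i^{(B)}(\eta z)|>N^{1/20}$ is within $CN^{-1/20}$ of such a zero.

Surround each of these at most $2N^{1/100}$ zeros by a disc of radius $N^{-1/30}$. The connected components of the union have diameter at most $N^{-1/50}$. Proposition \ref{prop:factor}, with $\epsilon=1/2$, applies on $\cD_{1/4}$ outside the discs, so $Z_N$ has no zeros there. By Rouch\'e's theorem, $Z_N$ and \eqref{eq:product} have equally many zeros in each component that meets $\cD_0$. We pair them within the components.
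\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $K$ such that $I\subset(-K,K)$, and let $0<y<1.001\,y_*$. Fix $0<r<y_*/y$. By Theorem \ref{thm:poles} and \eqref{eq:zi}, w.h.p.,
\[
\mathcal N(I,y)\le\#\{i:|\xi_i|\ge r\xi_*\}.
\]
By \eqref{eq:cov}, the right hand side has expectation at most $N^{1-r^2+o(1)}$. If $y<y_*$, we may take $r>1$, and then $\mathcal N(I,y)=0$ w.h.p. If $y>y_*$, Markov's inequality gives the upper bound in \eqref{eq:count}.

For the lower bound, fix $r\in(y_*/y,1)$ and an interior point $x_0$ of $I$. For small $\epsilon>0$, consider the events
\[
\mathcal H_i=\big\{r\le\xi_i/\xi_*\le r+\epsilon,\ \ |Y_i(0)+r\sqrt{2v}\,x_0|\le\epsilon\big\}.
\]
Since $r>1-2c_0$, w.h.p.\ every $i$ for which $\mathcal H_i$ occurs belongs to $B$. The corresponding point $z_i$ lies in a fixed compact subset of the interior of $I+\ii[0,y]$. By \eqref{eq:affine}, Rouch\'e's theorem and Theorem \ref{thm:poles}, we thus have $\mathcal N(I,y)\ge\sum_i1_{\mathcal H_i}$ w.h.p.

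We estimate this sum through its first two moments. Let $i\ne j$ and $A=\{i,j\}$. By \eqref{eq:linf}, we may replace $Y_i$ and $Y_j$ by $X_i^{(A)}$ and $X_j^{(A)}$, up to $N^{-1/3}$. Given $(g_{kl})_{k,l\notin A}$, the values of these two fields at $s=0,\eta$ form two independent Gaussian vectors. W.o.p., their covariances are within $N^{-1/3}$ of that of $(\cY(0),\cY(\eta))$. The matrix square root is H\"older continuous of order $1/2$. Hence $(Y_i(0),\xi_i)$ and $(Y_j(0),\xi_j)$ can be coupled, w.o.p.\ up to $N^{-1/8}$, with two independent copies of
\[
\big(\cY(0),\ \cY[0,\eta]-\gamma-\rho(\cY(0)-h)\big).
\]
This Gaussian vector has mean $(h,0)$ and covariance $\mathrm{diag}(tq,v)+o(1)$. It falls into the rectangle defining $\mathcal H_i$ with probability $p_N=N^{-r^2+o(1)}$. The gradient of its log-density is $O(\sqrt{\log N})$ near the rectangle, so moving the sides by $N^{-1/8}$ changes $p_N$ only by a factor $1+o(1)$. Therefore,
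\[
\Pp(\mathcal H_i)=(1+o(1))p_N,\qquad\Pp(\mathcal H_i\cap\mathcal H_j)=(1+o(1))p_N^2.
\]
As $Np_N\to\infty$, Chebyshev's inequality gives $\sum_i1_{\mathcal H_i}\ge Np_N/2$ w.h.p. Letting $r\downarrow y_*/y$ proves \eqref{eq:count}.

The statement about the closest zero follows by taking first $I=[-y_*,y_*]$ and $y\uparrow y_*$, and then $I=[-\epsilon,\epsilon]$ with $\epsilon\downarrow0$ and $y\downarrow y_*$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
The sum of the $n$-point functions equals $\partial_h^n\log Z_N(1,h)$. The radius of convergence of a Taylor series of $\log Z_N$ is the distance to the closest zero, so the first claim follows from Theorem \ref{thm:main} and the Cauchy--Hadamard formula. As a function of $\beta=\kappa\sqrt t$, the partition function has a law that does not depend on $t$. Theorem \ref{thm:main} with $(\alpha,\gamma)=(1,0)$ shows that w.h.p.\ it has a zero with $|\beta|\le2\sqrt t$. Since $t\in(0,t_0]$ is arbitrary, the second claim follows.
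\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{ABSY} A. Adhikari, C. Brennecke, P. von Soosten, H.-T. Yau. Dynamical approach to the TAP equations for the Sherrington--Kirkpatrick model. \emph{J. Stat. Phys.} \textbf{183} (2021).

\bibitem{AT} J. R. L. de Almeida, D. J. Thouless. Stability of the Sherrington--Kirkpatrick solution of a spin glass model. \emph{J. Phys. A} \textbf{11} (1978).

\bibitem{Bar} A. Barvinok. \emph{Combinatorics and Complexity of Partition Functions}. Springer, 2016.

\bibitem{BHLLR} F. Bencs, B. Huang, D. Z. Lee, K. Liu, G. Regts. On zeros and algorithms for disordered systems: mean-field spin glasses. arXiv:2507.15616.

\bibitem{Bolt1} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.} \textbf{325} (2014).

\bibitem{Bolt2} E. Bolthausen. A Morita type proof of the replica-symmetric formula for SK. In \emph{Statistical Mechanics of Classical and Disordered Systems}, Springer, 2019.

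\bibitem{ChTa} W.-K. Chen, S. Tang. On convergence of the cavity and Bolthausen's TAP iterations to the local magnetization. \emph{Comm. Math. Phys.} \textbf{386} (2021).

\bibitem{Der} B. Derrida. The zeroes of the partition function of the random energy model. \emph{Physica A} \textbf{177} (1991).

\bibitem{FMM} Z. Fan, S. Mei, A. Montanari. TAP free energy, spin glasses and variational inference. \emph{Ann. Probab.} \textbf{49} (2021).

\bibitem{Gri} R. B. Griffiths. Nonanalytic behavior above the critical point in a random Ising ferromagnet. \emph{Phys. Rev. Lett.} \textbf{23} (1969).

\bibitem{HLMM} A. Harbuzova, S. Lepsveridze, M. Majid, A. Moitra. Color coding for the Sherrington--Kirkpatrick model. arXiv:2610.10443.

\bibitem{Hua} B. Huang. Capacity threshold for the Ising perceptron. \emph{Proceedings of FOCS}, 2024.

\bibitem{HMP} B. Huang, A. Montanari, H. T. Pham. Sampling from spherical spin glasses in total variation via algorithmic stochastic localization. Preprint, 2024.

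\bibitem{KK} Z. Kabluchko, A. Klimovsky. Complex random energy model: zeros and fluctuations. \emph{Probab. Theory Related Fields} \textbf{158} (2014).

\bibitem{MNH} Y. Matsuda, H. Nishimori, K. Hukushima. Distribution of Lee--Yang zeros and Griffiths singularities in the $\pm J$ model of spin glasses. arXiv:0712.4063.

\bibitem{MPV} M. M\'ezard, G. Parisi, M. A. Virasoro. \emph{Spin Glass Theory and Beyond}. World Scientific, 1987.

\bibitem{SZ} A. Schmidhuber, A. Zlokapa. Polynomial-time classical algorithms for mean-field models up to the glass transition. arXiv:2610.06807.

\bibitem{SK} D. Sherrington, S. Kirkpatrick. Solvable model of a spin-glass. \emph{Phys. Rev. Lett.} \textbf{35} (1975).

\bibitem{Tak} K. Takahashi. Replica analysis of partition-function zeros in spin-glass models. \emph{J. Phys. A} \textbf{44} (2011), 235001.

\bibitem{Tal0} M. Talagrand. \emph{Spin Glasses: A Challenge for Mathematicians}. Springer, 2003.

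\bibitem{Tal1} M. Talagrand. \emph{Mean Field Models for Spin Glasses, Volume I}. Springer, 2011.

\bibitem{TAP} D. J. Thouless, P. W. Anderson, R. G. Palmer. Solution of `Solvable model of a spin glass'. \emph{Philos. Mag.} \textbf{35} (1977).

\bibitem{Wu} Q. Wu. Approximate counting for mixed $p$-spin glasses in weak external fields via cluster expansion. arXiv:2610.37630.

\bibitem{YL} C. N. Yang, T. D. Lee. Statistical theory of equations of state and phase transitions. I. \emph{Phys. Rev.} \textbf{87} (1952).

\bibitem{Sph} \emph{The spherical Sherrington--Kirkpatrick model at complex temperatures: phase diagram and zero density}. arXiv:2612.22599.

\bibitem{Stat} \emph{Zeros, chaos expansion and density of states of mean-field spin glasses up to the static transition}. arXiv:2612.49795.

\end{thebibliography}

\end{document}
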